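# Optimality of weak tree agreement beyond binary and submodular energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points of tree-reweighted (TRW) message passing satisfy a local condition called weak tree agreement (WTA). Kolmogorov and Wainwright proved that, for binary pairwise energies, WTA forces the lower bound to equal the optimum of the linear programming (LP) relaxation. We study finite-valued pairwise energies with any finite number of labels.

First, we show that a WTA bound dominates the bound of every nonnegative reparameterization whose pairwise terms are quasiconvex, submodular or supermodular. With two labels this hypothesis is vacuous. When all terms are integrally convex, the midpoints of the tied labels solve the LP and confine an optimal configuration to at most two labels per node. Second, we prove that WTA yields an exact minimizer when all terms are $k$-submodular, and also for every rational three-label core language, unless that language is NP-hard. Third, we characterize, by a finite system of linear inequalities, the finite languages for which WTA always implies LP optimality.

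## 1 Introduction

Finding a most probable configuration of a Markov random field amounts to minimizing a sum of local energy terms. TRW algorithms [17, 10] do this approximately, by maximizing a lower bound that is dual to an LP relaxation. Their fixed points satisfy weak tree agreement, which is necessary for the bound to be maximal. Already with three labels it is not sufficient [10].

Kolmogorov and Wainwright [12] proved three guarantees for binary pairwise energies. Labels fixed by a WTA point belong to an optimal configuration, submodular energies are minimized exactly, and the bound always equals the LP optimum. Exactness is also known for multi-label energies that are submodular with respect to orderings of the labels [14, 18, 1].

Dlask and Werner [2] list the binary and submodular cases as the two known classes of MAP problems whose local optima are global. They add a class of linear programs with $\{0,\pm1\}$ matrices having at most two nonzeros per row. Convergence to a fixed point has since been proved for several related algorithms [16], but this says nothing about the quality of that point. The LP itself solves many further problems [11], including $k$-submodular and skew bisubmodular ones. Those results, however, require a global optimum.

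This paper gives three extensions.

1. **Convexity can replace the binary assumption.** We prove a comparison theorem for arbitrary pairwise energies (Theorem 1). Its key inequality extends all three guarantees of [12] to integrally convex terms, a class that contains every binary term (Theorems 2 and 3, Corollary 1).
2. **WTA is exact beyond submodularity.** It is exact for pairwise $k$-submodular energies (Theorem 4). On three labels, a rational core language of unary and pairwise terms is either NP-hard or solved by every WTA point (Theorem 5).
3. **The scope of LP optimality can be determined.** We give a necessary and sufficient condition for finite languages of unary and pairwise terms (Theorem 6). If all unary terms are allowed, it becomes a test on triples of labels (Corollary 2).

These are statements about WTA points. We make no claim about the time needed to reach one.

Section 2 sets up notation, and Section 3 restates WTA as a condition on single edges. Section 4 states and proves the results. Section 5 gives two examples, and Section 6 concludes.

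## 2 Preliminaries

**Energy functions:** Let $G=(V,\mathcal E)$ be a simple graph, with a finite label set $X_s$ at each node. We consider energies

$$E(\mathbf x;\theta)=\theta_{\rm const}+\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\theta_{st}(x_s,x_t)$$

with real values. We write $\theta\cong\theta'$ if two parameter vectors define the same energy. A parameter vector is *nonnegative* if all its unary and pairwise terms are nonnegative.

**The LP relaxation:** The polytope $\mathrm{LOCAL}(G)$ consists of probability vectors $\tau_s,\tau_{st}$ such that $\tau_{st}$ has marginals $\tau_s$ and $\tau_t$. Let $\mathrm{LP}$ be the minimum over this polytope of

$$\theta_{\rm const}+\sum_s\langle\tau_s,\theta_s\rangle+\sum_{(s,t)}\langle\tau_{st},\theta_{st}\rangle .$$

This objective is invariant under reparameterization, and $\mathrm{LP}\le\min E$. By duality, $\mathrm{LP}$ is the largest constant term of a nonnegative reparameterization [18].

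**Convex terms:** When convexity or order is involved, we take $X_s\subset\mathbb R$, with arbitrary spacing. The *convex envelope* of a unary or pairwise term $f$ is

$$\hat f(z)=\min\{\langle\tau,f\rangle:\ \tau\text{ is a probability vector with mean }z\}.$$

It is a polyhedral convex function, equal to $+\infty$ outside the box spanned by the labels. Let $\hat E$ be obtained from $E$ by replacing each term with its envelope.

For $z\in[\min X_s,\max X_s]$, let $N_s(z)$ be $\{z\}$ if $z$ is a label, and the two consecutive labels surrounding $z$ otherwise. The *cell* of a point is the product of these sets over its coordinates. A term is *integrally convex* if, at every $z$ in its box, the minimum above is attained by a distribution on the cell of $z$. For consecutive integer labels this notion is due to Favati and Tardella [3].

Every term on binary variables is integrally convex. So are $h(x-y)$ and $h(x+y)$ for convex $h$, on consecutive integer labels.

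**Languages:** A *language* $\Gamma$ is a finite set of unary and pairwise real functions on one label set $X$. In a *$\Gamma$-energy*, each unary term is a nonnegative combination of unary members of $\Gamma$. Each pairwise term is a nonnegative multiple of a pairwise member, with its arguments in either order.

## 3 Tree-reweighted message-passing

**Weak tree agreement:** Let $\rho$ be a positive probability distribution on a collection of trees covering all nodes and edges. Let $\theta(T)$ be tree-structured parameters with $\sum_T\rho(T)\theta(T)\cong\theta$. Their lower bound is

$$\Phi=\sum_T\rho(T)\min_{\mathbf x}E(\mathbf x;\theta(T)).$$

These parameters form a *WTA point* if one can choose a nonempty set of minimizers for each tree so that:

- all trees containing node $s$ use the same set $S_s$ of labels there;
- all trees containing edge $(s,t)$ use the same set $R_{st}$ of label pairs there.

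The projections of $R_{st}$ are then $S_s$ and $S_t$. We call the elements of $S_s$ the *tied labels*.

**Edge form:** The next lemma is the standard correspondence between WTA and arc consistency [10, 18]. Through it, our results also apply to max-sum diffusion and to virtual arc consistency [1].

**Lemma 1.** *(a) Every WTA point gives an identity*

$$E(\mathbf x;\theta)=\Phi+\sum_s g_s(x_s)+\sum_{(s,t)}g_{st}(x_s,x_t),\tag{1}$$

*where $g_s\ge0$ vanishes on $S_s$ and $g_{st}\ge0$ vanishes on $R_{st}$. In particular, $\Phi\le\mathrm{LP}$.*

*(b) Conversely, suppose such an identity holds, with nonempty sets $S_s$ and relations $R_{st}$ projecting onto them. Then for every $\rho$ there is a WTA point with bound $\Phi$.*

*(c) Given (1), there are functions $\varphi_{st}:X_s\to\mathbb R$ and constants $h_s$ such that*

$$\theta_{st}(a,b)=g_{st}(a,b)+\varphi_{st}(a)+\varphi_{ts}(b),\qquad
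\theta_s+\sum_t\varphi_{st}=g_s+h_s,\qquad
\Phi=\theta_{\rm const}+\sum_sh_s.\tag{2}$$

*Proof.* (a) Eliminate the leaves of a tree one at a time. For a leaf $s$ with neighbor $t$, move $\min_{x_s}(\theta_s+\theta_{st})$ to $t$, and keep the nonnegative remainder on the edge. This writes the tree energy as its minimum plus nonnegative terms, which must vanish on every minimizer. Now average over $\rho$.

(b) Let $\rho_s$ and $\rho_{st}$ be the probabilities that a tree contains $s$ and $(s,t)$. Give each tree the constant $\Phi$ and the terms $g_s/\rho_s$ and $g_{st}/\rho_{st}$. Choose the configurations that lie in all the sets $S_s$ and $R_{st}$ of that tree. They are minimizers, and every tied label or pair extends along the tree to one of them.

(c) Since $G$ is simple, taking mixed differences of (1) in $x_s,x_t$ shows that $\theta_{st}-g_{st}$ is a sum of two unary functions. What remains of (1) says that a sum of functions of distinct variables is constant. Hence each of them is constant. □

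We say that $(\varphi,\psi)$ *supports $f$ on $(A,B)$* if $\varphi(a)+\psi(b)\le f(a,b)$ everywhere, with equality on some relation whose projections are $A$ and $B$. Thus $(\varphi_{st},\varphi_{ts})$ supports $\theta_{st}$ on $(S_s,S_t)$.

For any real vectors $\mu_s$ whose entries sum to one, equation (2) gives

$$\Phi=\theta_{\rm const}+\sum_s\langle\mu_s,\theta_s-g_s\rangle+\sum_{(s,t)}\big(\langle\mu_s,\varphi_{st}\rangle+\langle\mu_t,\varphi_{ts}\rangle\big).\tag{3}$$

## 4 Optimality properties

In the first three parts of this section we work under two standing assumptions.

**A1.** The label sets are finite, and all terms are unary or pairwise with finite values.

**A2.** A WTA point is given, with bound $\Phi$ and sets $S_s,R_{st}$.

The difficulty is that the functions $\varphi_{st}$ are arbitrary. Subtracting them preserves submodularity, which is why the classical argument works. It does not preserve convexity or $k$-submodularity. We therefore look for linear inequalities on the $\varphi_{st}$ that can be summed over the graph.

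**Global maximum of the lower bound:** Call a pairwise term $f$ *median-quasiconvex* if

$$f(\mathrm{med}(z,z',z''))\le\max\{f(z),f(z'),f(z'')\}$$

for all label pairs $z,z',z''$, where the median is taken coordinatewise. Call $f$ *admissible* if it is median-quasiconvex, submodular or supermodular.

Every binary term is median-quasiconvex, because the median of three points of $\{0,1\}^2$ is one of them.

The restriction to the labels of a convex or quasiconvex function is also median-quasiconvex. This rests on the familiar fact that the median $w$ of three points in the plane lies in their convex hull. Indeed, for any $\alpha,\beta$, two of the points satisfy $\alpha z_1\ge\alpha w_1$ and two satisfy $\beta z_2\ge\beta w_2$. One point satisfies both, so no line strictly separates $w$ from the three.

**Lemma 2.** *Let $f\ge0$ be admissible, and let $(\varphi,\psi)$ support $f$ on $(A,B)$. Let $a^-,a^+$ and $b^-,b^+$ be the least and greatest elements of $A$ and $B$. Then*

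$$\varphi(a^-)+\varphi(a^+)+\psi(b^-)+\psi(b^+)\ge0.\tag{4}$$

*Proof.* Choose four points of equality in $A\times B$, not necessarily distinct:

$$P^-=(a^-,b_1),\quad P^+=(a^+,b_2),\quad Q^-=(a_1,b^-),\quad Q^+=(a_2,b^+).$$

Suppose that $f$ is median-quasiconvex. The left side of (4) equals

$$f(P^-)+f(P^+)+f(Q^-)+f(Q^+)-\big[\varphi(a_1)+\varphi(a_2)+\psi(b_1)+\psi(b_2)\big].$$

Exchanging or reversing the coordinates, we may assume that $f(Q^+)$ is the largest of the four values. Put

$$M^-=\mathrm{med}(P^-,P^+,Q^-)=(a_1,\min\{b_1,b_2\}),$$
$$M^+=\mathrm{med}(P^-,P^+,Q^+)=(a_2,\max\{b_1,b_2\}).$$

The bracket is at most $f(M^-)+f(M^+)$. We have $f(M^+)\le f(Q^+)$. Since $f\ge0$, we also have $f(M^-)\le f(P^-)+f(P^+)+f(Q^-)$. This proves (4).

If $f$ is submodular, the zeros of $f-\varphi-\psi$ are closed under coordinatewise minimum and maximum. They therefore include $(a^-,b^-)$ and $(a^+,b^+)$, and the left side of (4) is $f(a^-,b^-)+f(a^+,b^+)\ge0$. Reversing one coordinate gives the supermodular case. □

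**Theorem 1.** *Let $\theta'\cong\theta$ be nonnegative, and suppose that all its pairwise terms are admissible for some choice of one label ordering per node. Then every WTA point satisfies $\Phi\ge\theta'_{\rm const}$.*

*Proof.* Apply Lemma 1(c) to $\theta'$. In (3), let $\mu_s$ be the average of the point masses at $\min S_s$ and $\max S_s$. Then $\langle\mu_s,g_s\rangle=0$ and $\langle\mu_s,\theta'_s\rangle\ge0$. Each edge contribution is nonnegative by Lemma 2. □

Thus, if a single optimal dual solution has admissible terms, every WTA point is optimal. With two labels all terms are admissible, and we recover [12, Theorem 4].

The same lemma produces a primal solution. Define the vector $\mathbf m$ of midpoints by

$$m_s=\tfrac12(\min S_s+\max S_s).$$

**Theorem 2.** *(a) If every pairwise term is the restriction of a convex function, then $\Phi\ge\hat E(\mathbf m)$. The unary terms may be arbitrary.*

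*(b) If all terms are integrally convex, then $\Phi=\mathrm{LP}=\hat E(\mathbf m)=\min\hat E$.*

*Proof.* (a) Use the same $\mu_s$ as before; its mean is $m_s$. At each node,

$$\langle\mu_s,\theta_s-g_s\rangle=\langle\mu_s,\theta_s\rangle\ge\hat\theta_s(m_s).$$

For an edge, choose an affine minorant $\ell_1(z_1)+\ell_2(z_2)$ of the polyhedral function $\hat\theta_{st}$ that is exact at $(m_s,m_t)$. The term $\theta_{st}-\ell_1-\ell_2$ is nonnegative and median-quasiconvex, and $(\varphi_{st}-\ell_1,\varphi_{ts}-\ell_2)$ supports it on $(S_s,S_t)$. Lemma 2 gives

$$\langle\mu_s,\varphi_{st}\rangle+\langle\mu_t,\varphi_{ts}\rangle\ge\ell_1(m_s)+\ell_2(m_t)=\hat\theta_{st}(m_s,m_t).$$

Substitute both estimates into (3).

(b) Let $\mathbf z$ be any point of the box. There is exactly one distribution on $N_s(z_s)$ with mean $z_s$. Consequently, the distributions on cells that attain the envelopes at $\mathbf z$ have consistent marginals. They form a point of $\mathrm{LOCAL}(G)$ with value $\hat E(\mathbf z)$. Each term agrees with its envelope on the labels, so (a) applies, and

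$$\mathrm{LP}\le\min\hat E\le\hat E(\mathbf m)\le\Phi\le\mathrm{LP}.\qquad\square$$

**Correctness of individual variables:** For a configuration $\mathbf x$, let $\Pi\mathbf x$ replace each $x_s$ by the nearest element of $N_s(m_s)$.

**Theorem 3.** *If all terms are integrally convex, then $E(\Pi\mathbf x)\le E(\mathbf x)$ for every $\mathbf x$. Hence some minimum energy configuration satisfies $x_s^*\in N_s(m_s)$ at all nodes. In particular, $x^*_s=m_s$ wherever $m_s$ is a label.*

*Proof.* By Theorem 2, $\mathbf m$ minimizes $\hat E$. The subdifferential sum rule for polyhedral functions [13, Theorem 23.8] gives affine minorants of the individual envelopes, exact at $\mathbf m$, whose sum is constant. Subtracting them yields

$$E(\mathbf x)=\Phi+\sum_sF_s(x_s)+\sum_{(s,t)}F_{st}(x_s,x_t).\tag{5}$$

Each term $F$ in (5) is nonnegative and integrally convex, and its envelope vanishes at $\mathbf m$. So some distribution on the cell of $\mathbf m$ is supported on zeros of $F$, and its marginals give positive mass to every label of the cell.

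It follows that $F_s$ vanishes on $N_s(m_s)$. For a pairwise term $F$ and a corner $c$ of the cell, it follows that:

(∗) if $F(c)>0$, then the cell is $2\times2$ and $F$ vanishes at both corners adjacent to $c$.

Let $z$ be a label pair that $\Pi$ sends to $c$. We show that $F(z)\ge F(c)$, which is clear if $F(c)=0$. Otherwise, change each coordinate affinely so that the cell is $\{0,1\}^2$ and $c=(1,1)$. Then $z_1,z_2\ge1$.

Take $y$ in the triangle with vertices $(1,0),(0,1),(1,1)$. A distribution on the cell with mean $y$ puts mass at least $y_1+y_2-1$ on $c$. The distribution on the three vertices attains this mass. By (∗) and integral convexity,

$$\hat F(y)=F(c)(y_1+y_2-1)$$

on the triangle. A convex function that equals an affine function on an open set dominates it everywhere. Therefore $F(z)\ge F(c)(z_1+z_2-1)\ge F(c)$. Summing over (5) finishes the proof. □

For binary variables this is [12, Theorem 2]. With more labels it can also fix nodes at which several labels are tied.

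**Optimality for generalized submodular functions:** If $E(\mathbf x)=\Phi$, then $\mathbf x$ minimizes $E$ and every tree energy, so strong tree agreement holds. The following corollary extends [12, Theorem 3].

**Corollary 1.** *Let all terms be integrally convex. At each node, designate one label of every consecutive pair as preferred. Suppose that on every $2\times2$ cell, the sum of $\theta_{st}$ over the diagonal through the doubly preferred corner is at most its sum over the other diagonal. Let $x_s$ be $m_s$ if this is a label, and the preferred label of $N_s(m_s)$ otherwise. Then $E(\mathbf x)=\Phi$.*

*Proof.* The terms $F_{st}\ge0$ in (5) inherit the diagonal inequality. So $F_{st}(x_s,x_t)>0$ would contradict (∗). The unary terms in (5) vanish at $\mathbf x$ as well. □

We next treat labels arranged in a star. Let $X_s=\{0,1,\dots,k\}$, and say that two labels *conflict* if they are distinct and nonzero. For conflicting labels put $a\sqcap a'=a\sqcup a'=0$. For other pairs let $\sqcap$ and $\sqcup$ be minimum and maximum. A term is *$k$-submodular* [6] if

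$$f(z\sqcap z')+f(z\sqcup z')\le f(z)+f(z')\quad\text{for all }z,z'.$$

**Theorem 4.** *Let all terms be $k$-submodular, and put $L_s=S_s\setminus\{0\}$. Let $x_s$ be the element of $L_s$ if $|L_s|=1$, and $0$ otherwise. Then $E(\mathbf x)=\Phi$.*

*Proof.* We use two elementary facts about a list of at least two numbers with nonnegative pairwise sums. First, all entries except a smallest one are nonnegative, and so is the total. Second, if one entry has sum at least $\gamma$ with each of the others, then the total is at least $\gamma$.

Call $s$ *split* if $|L_s|\ge2$. Define

$$\kappa_s(u)=\sum_{a\in L_s}\big(u(a)-u(0)\big)$$

at split nodes, and $\kappa_s=0$ elsewhere. Then $\kappa_s(\theta_s)\ge0$ by $k$-submodularity. Also $\kappa_s(g_s)\le-g_s(x_s)$, since $g_s$ is nonnegative and vanishes on $S_s$. Applying $\kappa_s$ to (2) gives $\sum_t\kappa_s(\varphi_{st})\le-g_s(x_s)$. By (1), it suffices to prove for each edge that

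$$K:=\kappa_s(\varphi_{st})+\kappa_t(\varphi_{ts})\ \ge\ g_{st}(x_s,x_t).\tag{6}$$

Write $g=g_{st}$, $p(a)=\varphi_{st}(a)-\varphi_{st}(0)$ and $q(b)=\varphi_{ts}(b)-\varphi_{ts}(0)$. For $z=(a,b)$ and $z'=(a',b')$, $k$-submodularity of $\theta_{st}$ reads

$$\begin{aligned}g(z\sqcap z')+g(z\sqcup z')\le{}& g(z)+g(z')+[a,a'\text{ conflict}]\,(p(a)+p(a'))\\&+[b,b'\text{ conflict}]\,(q(b)+q(b')).\end{aligned}\tag{7}$$

Labels that form a pair of $R_{st}$ will be called *partners*.

*Neither node is split.* Apply (7) to pairs $(x_s,b)$ and $(a,x_t)$ of $R_{st}$. There is no conflict, and their join is $(x_s,x_t)$. Hence $g(x_s,x_t)=0$.

*Exactly one node, say $s$, is split.* The partners of labels in $L_s$ lie in $\{0,x_t\}$ and do not conflict. By (7), the values of $p$ on $L_s$ have nonnegative pairwise sums. This settles the case $g(0,x_t)=0$. Otherwise $x_t$ has a partner $a\in L_s$. Then (7) gives $p(a)+p(a')\ge g(0,x_t)$ for every other $a'\in L_s$, and (6) follows.

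*Both nodes are split.* Put $\gamma=g(0,0)$. Choose an inclusion-minimal subset of $R_{st}$ that covers $L_s$ and $L_t$. Each chosen pair covers a nonzero label that no other chosen pair covers. Hence the chosen pairs with two nonzero labels form disjoint stars in the bipartite graph on $L_s$ and $L_t$. Each remaining label is covered by a *half pair* $(a,0)$ or $(0,b)$.

Suppose there is at most one star. On either side we can choose partners for the labels so that no two partners conflict. Thus both $p$ on $L_s$ and $q$ on $L_t$ have nonnegative pairwise sums. A star covers only one label on the side of its center, so a half pair exists, say $(a,0)$. By (7), $p(a)+p(a')\ge\gamma$ for all other $a'\in L_s$. Hence $K\ge\gamma$.

Suppose there are at least two stars. The leaves of a star have a common partner, so their values have nonnegative pairwise sums. Keep only a leaf of least value in each star. This removes nonnegative summands from $K$ and leaves disjoint pairs $(a_i,b_i)$. Put $w_i=p(a_i)+q(b_i)$. By (7), $w_i+w_j\ge2\gamma$ for $i\ne j$. Let $w_1,w_2$ be the two smallest, and put $Z=w_1+w_2\ge2\gamma$. The other $w_i$ are nonnegative.

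For a half pair $(a,0)$, three applications of (7) give

$$p(a)+p(a_i)\ge\gamma+g(0,b_i)\quad(i=1,2),$$
$$q(b_1)+q(b_2)\ge2\gamma-g(0,b_1)-g(0,b_2).$$

Adding them yields $p(a)\ge2\gamma-Z/2$. The half pairs on this side share the partner $0$, so at most one has a negative value. Their total is therefore at least $\min\{0,2\gamma-Z/2\}\ge\gamma-Z/2$. The same holds on the other side. Hence $K\ge Z+2(\gamma-Z/2)=2\gamma\ge\gamma$. □

On three labels, Corollary 1 can be combined with a known dichotomy. A language is a *core* if each label appears in every minimizer of some sum of its members. This holds, for example, if each label is the unique minimizer of a unary member.

**Theorem 5.** *Let $\Gamma$ be a core language of rational-valued unary and pairwise functions on three labels. Then minimizing sums of members of $\Gamma$ is NP-hard, or every WTA point of every $\Gamma$-energy has $\Phi=\min E$.*

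*Proof.* Huber, Krokhin and Powell [8] proved that a three-label core is NP-hard unless one of the following holds.

(i) All members are submodular for a common ordering of the labels.

(ii) For some $\alpha\in(0,1]$, the labels can be named $-\alpha,0,1$ so that all members are *$\alpha$-bisubmodular*:

$$f(z\wedge_0z')+\alpha f(z\vee_0z')+(1-\alpha)f(z\vee_1z')\le f(z)+f(z').$$

Here $0$ lies below the other two labels. The operations are meet and join on comparable labels, and return their subscript on the pair $\{-\alpha,1\}$.

Case (i) is classical [14]. As in the proof of Lemma 2, the choice $x_s=\min S_s$ makes all terms $g$ in (1) vanish.

In case (ii), interpolation of $f$ along chains of the product order is convex [7, Lemma 2], so it equals $\hat f$. A distribution on a chain with mean $z$ is supported on the cell of $z$. Hence all terms are integrally convex. The defining inequality for $(a,0)$ and $(0,b)$ gives $f(0,0)+f(a,b)\le f(a,0)+f(0,b)$. So Corollary 1 applies, with $0$ preferred in both consecutive pairs. □

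**Remarks:** Tightness of the LP for the classes in Theorems 4 and 5 is known [11, 8]. Persistency statements of the kind in Theorem 3 are known, for related classes, at global optima of relaxations [5, 9]. The point of the results above is that weak tree agreement suffices. Energies that mix submodular and supermodular terms were related to binary relaxations in [15]. The new case of Lemma 2 is the quasiconvex one.

**An exact criterion:** Call $\Gamma$ *WTA-optimal* if $\Phi=\mathrm{LP}$ at every WTA point of every $\Gamma$-energy. We now show that this property always has a proof based on (3), provided the $\mu_s$ may have negative entries. The argument combines the power-set construction for arc consistency [4] with LP duality, in the spirit of [11].

**Theorem 6.** *A language $\Gamma$ on $X$ is WTA-optimal if and only if there are vectors $\mu_A,\nu_A\in\mathbb R^X$, indexed by the nonempty sets $A\subseteq X$, with the following properties.*

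*(a) The entries of $\mu_A$ sum to one and are nonpositive outside $A$, and $\nu_A$ is a probability vector.*

*(b) $\langle\mu_A,u\rangle\ge\langle\nu_A,u\rangle$ for every unary $u\in\Gamma$.*

*(c) For every pairwise $f\in\Gamma$ and every nonempty $R\subseteq X^2$, with projections $A$ and $B$, there are matrices $\pi,\tau$ with $\langle\pi,f\rangle\ge\langle\tau,f\rangle$. Here $\pi$ is nonpositive outside $R$ with marginals $\mu_A,\mu_B$, and $\tau$ is nonnegative with marginals $\nu_A,\nu_B$.*

*In particular, WTA-optimality is decidable for rational languages.*

*Proof.* Suppose the system has a solution, and take a WTA point of a $\Gamma$-energy. Use $\mu_s=\mu_{S_s}$ in (3). By (a), $\langle\mu_s,g_s\rangle\le0$. By (b), the contribution of node $s$ is therefore at least $\langle\nu_{S_s},\theta_s\rangle$.

For an edge, take $\pi,\tau$ from (c) with $R=R_{st}$. Its contribution is

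$$\langle\pi,\theta_{st}-g_{st}\rangle\ge\langle\pi,\theta_{st}\rangle\ge\langle\tau,\theta_{st}\rangle.$$

The vectors $\nu$ and $\tau$ form a point of $\mathrm{LOCAL}(G)$. Hence $\Phi\ge\mathrm{LP}$.

Now suppose the system has no solution. Enumerate the pairs in (c) as $(f_i,R_i)$, $i=1,\dots,r$, with projections $A_i,B_i$. Consider the linear program that maximizes $\varepsilon$, subject to all sign, normalization and marginal constraints and to

$$\langle\mu_A-\nu_A,u\rangle\ge\varepsilon,\qquad\langle\pi_i-\tau_i,f_i\rangle\ge\varepsilon.\tag{8}$$

This program is feasible. Take $\mu_A=\nu_A$ uniform on $A$, and let $\tau_i$ be a product distribution. The marginals of the indicator matrix of $R_i$ dominate $\mu_{A_i}$ and $\mu_{B_i}$. Obtain $\pi_i$ from that matrix by subtracting a nonnegative matrix whose marginals are the two excesses. Since the original system has no solution, the optimum $\varepsilon^*$ is finite and negative.

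Take optimal multipliers $y_{A,u},y_i\ge0$ for (8), and $\varphi_i,\psi_i$ for the marginal constraints on $\pi_i$. Put

$$u_A=\sum_uy_{A,u}u,\qquad H_A=u_A+\sum_{i:A_i=A}\varphi_i+\sum_{i:B_i=A}\psi_i,$$
$$g_i(a,b)=y_if_i(a,b)-\varphi_i(a)-\psi_i(b).$$

By strong duality, $\varepsilon^*$ is the maximum, over the constraints not dualized, of

$$\sum_i\langle\pi_i,g_i\rangle+\sum_A\langle\mu_A,H_A\rangle-\Big[\sum_A\langle\nu_A,u_A\rangle+\sum_iy_i\langle\tau_i,f_i\rangle\Big].$$

Finiteness of this maximum forces $g_i\ge0$, with $g_i=0$ on $R_i$. It also forces $H_A$ to equal a constant $h_A$ on $A$, and to be at least $h_A$ elsewhere. Writing $\lambda$ for the minimum of the bracket, we get $\sum_Ah_A-\lambda=\varepsilon^*<0$.

Let $N=2r+1$. Create a node $(A,j)$ with unary term $u_A$ for each $A$ and each $j\in\mathbb Z_N$. For all $i$ and $j$, join $(A_i,j)$ to $(B_i,j+i)$ by an edge with term $y_if_i$. The graph is simple, because $\pm1,\dots,\pm r$ are distinct and nonzero modulo $N$.

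This $\Gamma$-energy has the form (1), with node terms $H_A-h_A$, edge terms $g_i$ and constant $N\sum_Ah_A$. By Lemma 1(b), that constant is the bound of a WTA point. On the other hand, averaging any point of $\mathrm{LOCAL}(G)$ over $j$ shows that $\mathrm{LP}\ge N\lambda>N\sum_Ah_A$. □

The criterion becomes explicit when unary terms are unrestricted, as in [12]. A *probe* of $\Gamma$ is a function $f(\cdot,b)-f(\cdot,b')$ or $f(b,\cdot)-f(b',\cdot)$, where $f\in\Gamma$ is pairwise. Label $a$ lies *between* $a'$ and $a''$ if $p(a)$ lies weakly between $p(a')$ and $p(a'')$ for every probe $p$.

**Corollary 2.** *Suppose that $\Gamma$ contains the indicator of each label and its negative, so that all unary terms are allowed. Then $\Gamma$ is WTA-optimal if and only if, among any three distinct labels, one lies between the other two.*

*Proof.* Suppose that $\Gamma$ is WTA-optimal. Condition (b) forces $\mu_A=\nu_A$, so this is a probability vector on $A$. Let $(\varphi,\psi)$ support $f$ on $(A,B)$, and put $g=f-\varphi-\psi$. Since $\pi$ and $\tau$ in (c) now have the same marginals, $\langle\tau,g\rangle\le\langle\pi,g\rangle\le0$. Thus $\mu_A$ and $\mu_B$ have a coupling supported on zeros of $g$.

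If $a$ is not between $a'$ and $a''$, some probe is larger at $a$ than at both other labels. By symmetry, let it be $p=f(\cdot,b)-f(\cdot,b')$. Choose $\psi(b)-\psi(b')$ strictly between $\max\{p(a'),p(a'')\}$ and $p(a)$, and make $\psi$ sufficiently negative elsewhere. Put $\varphi(x)=\min_y(f(x,y)-\psi(y))$. In the three rows concerned, the zeros of $g$ are exactly $(a,b')$, $(a',b)$ and $(a'',b)$. Hence

$$\mu_{\{a,a',a''\}}(a)=\mu_{\{b,b'\}}(b')=\mu_{\{a,a'\}}(a)=\mu_{\{a,a''\}}(a).$$

If none of the three labels were between the others, any two of the three masses of $\mu_{\{a,a',a''\}}$ would sum to one. This is impossible.

Conversely, assume the condition on triples and take a WTA point. Put $D(a,a')=\sum_p|p(a)-p(a')|$, summed over all probes. Let $S_s'=\{a^-,a^+\}$ maximize $D$ within $S_s$.

Every probe attains its maximum and minimum over $S_s$ on $S'_s$. This is clear if $D(a^-,a^+)=0$. Otherwise, consider a third label $c\in S_s$. If $a^-$ is between $c$ and $a^+$, then $D(c,a^+)=D(c,a^-)+D(a^-,a^+)$, which forces $D(c,a^-)=0$. The same applies to $a^+$. In every case, then, $c$ is between $a^-$ and $a^+$.

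We claim that each $b\in S'_t$ forms a zero of $g=g_{st}$ with $a^-$ or $a^+$. Suppose not, and choose $(a,b)$, $(a^-,y^-)$ and $(a^+,y^+)$ in $R_{st}$. Up to constants, differences of rows or columns of $g$ are multiples of probes. The function $g(\cdot,b)-g(\cdot,y^-)$ is nonpositive at $a$ and positive at $a^-$, so it is nonpositive at $a^+$. Thus $g(a^+,y^-)\ge g(a^+,b)$, and likewise $g(a^-,y^+)\ge g(a^-,b)$. For $q=g(a^-,\cdot)-g(a^+,\cdot)$, we obtain

$$q(y^-)\le-g(a^+,b)<q(b)<g(a^-,b)\le q(y^+).$$

But $q$ attains both its extremes over $S_t$ on $S'_t$, which has at most two elements and contains $b$. This contradiction proves the claim.

By symmetry, the zeros of $g_{st}$ in $S'_s\times S'_t$ project onto both factors. Since each factor has at most two elements, these zeros support a coupling of the uniform distributions, as in [12]. By (1), the resulting point of $\mathrm{LOCAL}(G)$ has value $\Phi$. □

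## 5 Examples

**Three labels:** On $\{-1,0,1\}$, consider the interactions $|x-y|$ and $\max\{|x|,|y|\}$. Both are bisubmodular. With convex unary terms, every WTA point is therefore exact, by Theorem 4 with $k=2$.

The first interaction has the probe $(-2,0,2)$, and the second has the probe $(0,-1,0)$. So no label lies between the other two. At a node where both interactions meet, no ordering of the labels makes them both submodular, and the earlier guarantees do not apply. Corollary 2 shows moreover that the restriction on unary terms cannot be dropped: without it, some WTA points have $\Phi<\mathrm{LP}$.

**Eight labels:** Theorem 5 does not extend to all label sets. Let $X=\{0,1\}^3$, and let $\Gamma$ consist of the Hamming distance $d$ and the unary functions $d(\cdot,a)$, $a\in X$. This is a core. Its LP is tight, since rounding the three coordinate means at every node with a common uniform threshold does not increase the expected cost.

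We claim that $\Gamma$ is not WTA-optimal. Otherwise, average a solution of the system in Theorem 6 over the symmetries of the cube. Then $\mu_X$ is uniform. For $B=X\setminus\{000\}$, the entries of $\mu_B$ depend only on Hamming weight. Consider the following function.

| $a$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $\varphi(a)$ | 1 | 0 | 2 | 2 | 1 | 1 | 2 | 4/3 |

It changes by at most one along each edge of the cube. So $(\varphi,-\varphi)$ supports $d$ on $(X,B)$, with equality at $(000,100)$ and at $(a,a)$ for $a\in B$. Condition (c) gives

$$\langle\mu_X-\mu_B,\varphi\rangle\ge\langle\pi,d\rangle\ge\langle\tau,d\rangle\ge0.$$

However, $\varphi$ has average $4/3$ on the labels of each positive weight. Therefore $\langle\mu_X,\varphi\rangle=31/24$, whereas $\langle\mu_B,\varphi\rangle=4/3-\mu_B(000)/3\ge32/24$. This is a contradiction.

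## 6 Conclusion

For finite-valued pairwise energies, the binary guarantees of Kolmogorov and Wainwright are special cases of guarantees for integrally convex terms. Weak tree agreement is also exact for $k$-submodular terms, and for both tractable cases of the three-label dichotomy. For every finite language of unary and pairwise terms, a linear system determines whether WTA implies LP optimality. We leave open whether Theorem 5 holds for four to seven labels, and how far these results extend to higher-order terms or hard constraints.

## References

[1] M. C. Cooper, S. de Givry, M. Sanchez, T. Schiex, M. Zytnicki and T. Werner. Soft arc consistency revisited. *Artificial Intelligence*, 174, 2010.

[2] T. Dlask and T. Werner. A class of linear programs solvable by coordinate-wise minimization. *LION*, 2020. arXiv:2001.10467.

[3] P. Favati and F. Tardella. Convexity in nonlinear integer programming. *Ricerca Operativa*, 53, 1990.

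[4] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Computing*, 28, 1998.

[5] H. Hirai. L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem. *Discrete Optimization*, 18, 2015.

[6] A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. *ISCO*, 2012.

[7] A. Huber and A. Krokhin. Oracle tractability of skew bisubmodular functions. *SIAM J. Discrete Mathematics*, 28, 2014. Lemma numbering as in arXiv:1308.6505.

[8] A. Huber, A. Krokhin and R. Powell. Skew bisubmodularity and valued CSPs. *SIAM J. Computing*, 43, 2014.

[9] K. Kimura and K. Nakayama. Neighborhood persistency of the linear optimization relaxation of integer linear optimization. arXiv:2203.04557, 2022.

[10] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Trans. PAMI*, 28, 2006.

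[11] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Computing*, 44, 2015.

[12] V. Kolmogorov and M. J. Wainwright. On the optimality of tree-reweighted max-product message-passing. *UAI*, 2005. arXiv:1207.1395.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] M. I. Schlesinger and B. Flach. Some solvable subclasses of structural recognition problems. *Czech Pattern Recognition Workshop*, 2000.

[15] A. Shekhovtsov, V. Kolmogorov, P. Kohli, V. Hlaváč, C. Rother and P. Torr. LP-relaxation of binarized energy minimization. Research Report CTU–CMP–2007–27, 2008.

[16] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024.

[17] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Trans. Information Theory*, 51, 2005.

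[18] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Trans. PAMI*, 29, 2007.
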